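# Exact control of periodic formations using cameras with finitely many pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers formations of double integrators that measure only the pixel in which each neighbor appears. The cameras are omnidirectional, have fixed attitudes, and select a pixel by maximizing a linear score, as nearest-center and grid cameras do. The agents share a clock and know a desired formation whose relative motion is periodic and crosses the pixel boundaries transversally. For continuously read cameras and any sensing digraph, we show that convergence despite transient disturbances is achievable if and only if the visited pixels satisfy a rank condition. Under this condition, a linear compensator with small gain achieves exact convergence from every initial state, at an exponential rate and without velocity measurements. No communication is needed if the graph is acyclic or the sensing on its cycles is mirror symmetric; otherwise readings are relayed along the cycles. In three dimensions, it suffices that each follower has one neighbor with a moving bearing and a suitable four-pixel camera. If the cameras take $Q$ frames every $P$ periods, with $P,Q$ coprime, $Q$ large and the gain divided by $P$, the final error is $O(1/Q)$. This order is optimal for typical frame phases. Collision avoidance is not addressed.

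## 1 Introduction

Formation controllers are usually classified by what the agents sense (Oh et al. 2015), and bearing-based control is attractive because a camera is the only sensor it needs. Its classical results concern constant target bearings. They require bearing rigidity, for undirected graphs (Zhao & Zelazo 2016) as well as for leader-first follower structures (Trinh et al. 2019). Tang et al. (2021) showed that motion can replace rigidity. If the desired bearings are persistently exciting (PE), double integrators on an acyclic graph recover both shape and scale from bearings and relative velocities, even with one neighbor each. The idea has been extended to undirected graphs (Tang et al. 2022) and to prescribed convergence rates (Bouazza et al. 2026). Other second-order designs use bearing rates and rigidity (Zhao et al. 2019, Song et al. 2026). In all these works the bearing is measured exactly.

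A camera, however, returns one of finitely many pixels. Near a static formation whose bearings lie inside pixels, all configurations give the same readings, however rigid the graph is. Accordingly, formation control with uniform quantizers yields convergence to a neighborhood of the target (De Persis & Jayawardhana 2012, Sun et al. 2018). Exact convergence from binary data is known when the bit is the sign of an *error* (Zhao et al. 2014, Jafarian & De Persis 2015). The threshold must then lie on the target and move with it. Quantizers with adjustable zoom (Brockett & Liberzon 2000) likewise require a sensor that can be changed.

In this paper the sensor is fixed, and we show that motion can replace resolution as well as rigidity. The setting is that of periodic formations crossing the pixel boundaries transversally, with the cameras of Definition 1. The contributions are:

*i)* a condition on the set of visited pixels, called *pixel PE*, which for generic cameras is a count of spanning trees (Theorem 1);

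*ii)* a bounded, velocity-free, small-gain law that under pixel PE converges exactly from every initial state when the cameras are read continuously, together with an error bound at finite frame rates (Theorem 2);

*iii)* matching impossibility results for all controllers that use the readings available along the sensing graph (Theorem 3).

Several ingredients come from earlier work. The feedback signal is a quantized form of the bearing mismatch used by Zhao et al. (2019). That oscillation smooths a discontinuity is the principle of dither (Zames & Shneydor 1976). Coarse threshold sensors have been used for motor synchronization (Heemels et al. 1999) and for identification (Wang et al. 2003). Standard averaging does not suffice here, since it applies to bounded sets of states and leaves a residual error. We use instead an energy that compares the state with its value one period earlier, an idea related to the delay multipliers of Altshuller (2013). We combine it with an estimate showing that the compensator state detects errors of every size.

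Section 2 introduces the graph and camera models, and Section 3 studies pixel PE formations. Section 4 contains the control law and the main theorems. Section 5 gives examples and Section 6 concludes. The stability estimates are proved in the appendix.

## 2 Preliminaries

The agents move in $\mathbb R^d$, $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $\partial$ for the subdifferential of a convex function. We set $\operatorname{sat}(r):=\min\{r,1\}$ and $\operatorname{dist}(t,\varnothing):=\infty$.

### 2.1 Graph theory

The sensing graph is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ without loops on $\mathcal V=\{1,\dots,n\}$. An edge $(i,j)$ means that $i$ observes $j$, and $\mathcal N_i:=\{j:(i,j)\in\mathcal E\}$. Agent 1 is the leader, with $\mathcal N_1=\varnothing$. Agent $j$ is *reachable* from $i$ if $j=i$ or a directed path leads from $i$ to $j$.

A *block* is a strongly connected component other than $\{1\}$. We order the blocks so that every edge leaving a block ends at the leader or in an earlier block. In an acyclic graph the blocks are the individual followers.

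### 2.2 Cameras with finitely many pixels

**Definition 1.** A *camera* is a finite nonempty set $\mathcal C\subset\mathbb R^d$. Let $\varphi(p):=\max_{b\in\mathcal C}b^\top p$. A vector $b\in\mathcal C$ is *active* at $p$ if it attains this maximum, and its *pixel* is the set of directions at which it is active. A *reading* of $p$ is any element of $\partial\varphi(p)$, the convex hull of the active vectors.

Away from pixel boundaries, a reading just names the pixel containing the bearing $p/\|p\|$. Convex combinations cover arbitrary tie breaking, as well as sliding along boundaries.

If $\mathcal C$ consists of unit vectors, the camera reports the nearest pixel center. The rows and columns of a grid are cut out by planes through the optical center. If these planes have normals $\nu_k$, the grid is the camera $\mathcal C=\{\sum_k\pm\nu_k\}$.

**Definition 2.** A $T$-periodic $C^1$ curve $p^*(t)$ is *regular* for $\mathcal C$ if at each time either one vector is active, or exactly two vectors $b,b'$ are active and $(b'-b)^\top\dot p^*(t)\neq0$. Times of the second kind are *crossings*, and they form a set $Z$. The *visited set* $\mathcal A$ consists of the vectors that are active at some time, and
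$$\mathcal S:=\operatorname{span}\{b'-b:\ b,b'\in\mathcal A\}.$$

**Lemma 1.** *A regular curve has finitely many crossings per period, and there is $\kappa>0$ such that:*

1. *$\mathcal S$ is spanned by the differences $b'-b$ of the pairs active at crossings;*
2. *if $\|z\|<\kappa\operatorname{sat}(\operatorname{dist}(t,Z))$, then $p^*(t)+z$ and $p^*(t)$ have the same single active vector;*
3. *if $\|z\|,\|z'\|<\kappa$ and $z-z'\perp\mathcal S$, then $\partial\varphi(p^*(t)+z)=\partial\varphi(p^*(t)+z')$ for all $t$.*

*Proof.* The case $|\mathcal C|=1$ is trivial. Otherwise, consider the gap between the two largest scores $b^\top p^*(t)$. It is continuous and periodic, vanishes only on $Z$, and grows linearly away from each zero. Hence $Z$ is finite modulo $T$, and the gap is at least a constant times $\operatorname{sat}(\operatorname{dist}(t,Z))$. Adding $z$ changes each score difference by at most $\operatorname{diam}(\mathcal C)\|z\|$, which gives item 2.

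The active vector changes only at crossings, so any two visited vectors are joined by a chain of crossings. This gives item 1.

By compactness, unvisited vectors miss the maximum by a uniform margin, so they remain inactive under small perturbations. Replacing $z$ by $z'$ shifts the scores of all visited vectors by the same amount. This gives item 3. ∎

## 3 Pixel PE formations

Let $p_i$ be the position of agent $i$ and $p_{ij}:=p_j-p_i$. Throughout, the desired trajectories $p_i^*(t)$ are $C^2$, and $p^*_{ij}(t)$ is nonzero and $T$-periodic on every edge. The common translation of the formation is arbitrary. Each edge carries a camera $\mathcal C_{ij}$, and $\varphi_{ij},\mathcal A_{ij},\mathcal S_{ij}$ refer to this camera and the curve $p_{ij}^*$.

Edges $(i,j)$ and $(j,i)$ form a *mirrored pair* if $\mathcal C_{ji}=-\mathcal C_{ij}$. Their readings are opposite away from ties, and we take them to be opposite at ties as well, as they are for Filippov solutions. The *links* of a block $\mathcal K$ are the edges $(i,j)$ with $i\in\mathcal K$, keeping only one edge from each mirrored pair.

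**Definition 3.** The desired formation is *pixel PE* if, for each block $\mathcal K$, the only $\xi\in(\mathbb R^d)^n$ with
$$\xi_j=0\quad(j\notin\mathcal K),\qquad \xi_j-\xi_i\perp\mathcal S_{ij}\quad(i\in\mathcal K,\ j\in\mathcal N_i)\tag{1}$$
is $\xi=0$.

For an acyclic graph this says that $\sum_{j\in\mathcal N_i}\mathcal S_{ij}=\mathbb R^d$ for each follower. It is the counterpart of the bearing PE condition of Tang et al. (2021, Definition 4), and it depends only on which pixels are visited.

For a block $\mathcal K$, form an undirected multigraph $\mathcal M_{\mathcal K}$ as follows. Merge all vertices outside $\mathcal K$ into one vertex $o$, and replace each link $(i,j)$ by $|\mathcal A_{ij}|-1$ parallel edges.

**Theorem 1.** *Fix the desired formation, the mirrored pairs, and the number of vectors in each camera. For Lebesgue almost every choice of one camera per link, all desired edge curves are regular, and the formation is pixel PE if and only if every $\mathcal M_{\mathcal K}$ contains $d$ edge-disjoint spanning trees. For acyclic graphs this condition is*
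$$\sum_{j\in\mathcal N_i}(|\mathcal A_{ij}|-1)\ge d\qquad\text{for all } i\ge2 .$$

*Proof.* Since $p_{ij}^*\ne0$, the set $\{(t,\nu):\nu^\top p_{ij}^*(t)=0\}$ is a $C^1$ manifold of dimension $d$. The critical points of its projection to $\nu\in\mathbb R^d$ are those with $\nu^\top\dot p_{ij}^*(t)=0$. By Sard's theorem, almost every difference $\nu=b'-b$ gives only transversal ties. Triple ties correspond to a $C^1$ manifold of triples $(t,\nu,\nu')$ of dimension $2d-1$, whose projection to $\mathbb R^{2d}$ is null. This proves regularity.

Now fix a candidate visited set for each link, and a base vector in each set. Subtracting the base vector from the others assigns a vector $\nu_l$ to each edge $l$ of $\mathcal M_{\mathcal K}$. The coordinates of these vectors are independent linear functions of the cameras. System (1) has rows $M_l\otimes\nu_l^\top$, where $M$ is the incidence matrix of $\mathcal M_{\mathcal K}$ without column $o$.

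Expand a minor of order $d|\mathcal K|$ along the $d$ coordinate groups of columns. The result is
$$\sum_{(F_1,\dots,F_d)}\pm\prod_{k=1}^d\Big(\det M_{F_k}\prod_{l\in F_k}\nu_{l,k}\Big),$$
summed over ordered partitions of the selected rows into sets of size $|\mathcal K|$. Different partitions give different monomials, and $\det M_F\ne0$ exactly when $F$ is a spanning tree. So some minor is a nonzero polynomial exactly when $d$ edge-disjoint spanning trees exist. This is the matroid union argument of Whiteley (1988). There are finitely many candidate visited sets, so the exceptional cameras form a null set. ∎

**Corollary 1.** *Suppose that $\mathcal G$ is acyclic, each follower has one neighbor, and no desired bearing is constant. Then there are cameras with $d+1$ pixels for which the formation is regular and pixel PE. A follower whose camera has fewer than $d+1$ vectors violates pixel PE.*

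*Proof.* On each edge choose $d+1$ distinct values of the desired bearing, and use them as the camera. Each is then the only active vector at some time. This persists under small perturbations of the camera, so Theorem 1 applies. Conversely, $\dim\mathcal S_{ij}\le|\mathcal C_{ij}|-1$. ∎

## 4 Formation control from pixel readings

The agents obey
$$\ddot p_i=u_i+f_i,\qquad t\ge t_0 .\tag{2}$$
The leader has $u_1=\ddot p_1^*$ and $f_1=0$. The disturbance $f$ is zero unless stated otherwise. We call it *transient* if it is smooth and compactly supported. The formation error $x=(x_i)$ is given by
$$x_i:=(p_i-p_1)-(p_i^*-p_1^*),$$
so that $x_1=0$ and $p_{ij}-p_{ij}^*=x_j-x_i$.

**Assumption 1.** On every edge, $p_{ij}^*$ is regular for $\mathcal C_{ij}$.

**Assumption 2.** The agents know the desired trajectories and the cameras, and they share a clock and a reference orientation. Their only measurements are readings $q_{ij}(t)\in\partial\varphi_{ij}(p_{ij}(t))$, $(i,j)\in\mathcal E$. They are points that do not occlude one another.

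We treat two ways of reading the cameras.

* *Continuous reading.* Set $\theta(t):=t$, $P:=1$ and $\gamma:=0$.
* *Frames.* Readings are taken at the times $t_0+kPT/Q$, $k\ge0$, where $P,Q$ are coprime positive integers. Let $\theta(t)$ be the latest frame time up to $t$, and set $\gamma:=1/Q$.

A controller is *admissible* if each $u_i(t)$ depends only on $t$ and on the readings taken so far by agents reachable from $i$. We also require well-posedness: solutions exist for all $t\ge t_0$, and any solution for a set of agents closed under reachability extends to the whole network.

**Problem 1.** Find an admissible controller such that $x(t)\to0$ along every solution, from every initial state and for every transient disturbance.

Fix $T$-periodic nominal readings $q_{ij}^*(t)\in\partial\varphi_{ij}(p_{ij}^*(t))$, opposite on mirrored pairs. Let $\mathcal R$ be the set of edges that lie on a directed cycle and belong to no mirrored pair. Define
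$$y_{ij}(t):=q_{ij}(\theta(t))-q_{ij}^*(\theta(t)),\qquad y_i:=\sum_{j\in\mathcal N_i}y_{ij}-\sum_{l:\,(l,i)\in\mathcal R}y_{li}.\tag{3}$$
The control law of follower $i$, with gain $\varepsilon>0$, is the lead compensator
$$u_i=\ddot p_i^*+\varepsilon^2(2y_i-\eta_i),\qquad \dot\eta_i=\varepsilon(y_i-\eta_i).\tag{4}$$

If $(l,i)\in\mathcal R$, then $l$ is reachable from $i$, so (4) uses only permitted readings. These are assumed to be relayed without delay. If $\mathcal R=\varnothing$, and in particular on every acyclic graph, **there is no communication**.

With continuous reading, the closed loop is a differential inclusion with compact convex values and linear growth. It is measurable in time and upper semicontinuous in the state. Its solutions therefore exist for all time, block by block (Filippov 1988). With frames, existence is immediate. Hence (4) is admissible. All statements about (4) hold for every solution, including solutions on which two agents meet.

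### 4.1 Dynamics of one block

**Lemma 2.** *Let Assumptions 1–2 hold, let the formation be pixel PE, and let $\mathcal K$ be a block. Put $s:=\varepsilon(t-t_0)$ and $h:=\varepsilon PT$, and denote $d/ds$ by a prime. Under (4), the stacked variables $x,\eta,y$ of the block satisfy*
$$\begin{aligned}&x''=2y-\eta,\qquad \eta'=y-\eta,\qquad y=-H^\top Y,\\ &Y(s)\in\partial\Psi(s,z(s)),\qquad z(s)=Hx(\vartheta(s))+w(\vartheta(s)).\end{aligned}\tag{5}$$
*Here $H$ is a constant matrix, and each vector entry of $w$ is zero or the error of a neighbor outside $\mathcal K$. Moreover:*

**(P1)** *$\Psi(s,\cdot)$ is convex, nonnegative and zero at the origin, and $\Psi$ is measurable and $h$-periodic in $s$. The function $\vartheta$ is measurable, with $\vartheta(s+h)=\vartheta(s)+h$ and $h\lfloor s/h\rfloor\le\vartheta(s)\le s$.*

**(P2)** *There is a function $G(s,r)$, measurable and $h$-periodic in $s$, such that $\|Y\|\le G(s,r)$ whenever $Y\in\partial\Psi(s,z)$ and $\|z\|\le r$, and*
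$$\frac1h\int_0^hG(s,r)\,ds\le C_0(\operatorname{sat}(r)+\gamma).$$

**(P3)** *For every constant vector $\xi$,*
$$\frac1h\int_0^h\Psi(s,H\xi)\,ds\ge\|\xi\|\big(c_0\operatorname{sat}(\|\xi\|)-C_0\gamma\big).$$

*The matrix $H$ and the constants $c_0,C_0>0$ depend only on the links of $\mathcal K$, their cameras and their desired curves.*

*Proof.* For a link $e=(i,j)$ put $(H\xi)_e:=\xi_j-\xi_i$, where $\xi_j=0$ outside $\mathcal K$. Put $w_e:=x_j$ if $j\notin\mathcal K$, and $w_e:=0$ otherwise. Define
$$\psi_e(t,z_e):=\varphi_e(p_e^*(t)+z_e)-q_e^*(t)^\top(p_e^*(t)+z_e).$$
This function is convex, nonnegative and zero at $z_e=0$. Its subdifferential is $\partial\varphi_e(p_e^*(t)+z_e)-q_e^*(t)$. Set
$$\Psi(s,z):=\sum_e\psi_e(\theta(t),z_e),\qquad \vartheta(s):=\varepsilon(\theta(t)-t_0),\qquad Y:=(y_e)_e .$$

A link $e=(i,j)$ contributes $y_e$ to $y_i$. If $j\in\mathcal K$, it also contributes $-y_e$ to $y_j$, either through its mirror or through the second sum in (3). Thus $y=-H^\top Y$, and (5) follows. Both the desired motion and the frame schedule repeat after time $PT$, which gives (P1).

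Let $\mu$ be the distribution of $\theta(t)$ modulo $T$ over a time interval of length $PT$. For continuous reading, $\mu$ is uniform. For frames, it is uniform on a grid of spacing $T/Q$, because $P$ and $Q$ are coprime. In both cases every arc $J$ satisfies
$$\big|\mu(J)-|J|/T\big|\le\gamma .\tag{6}$$

By Lemma 1(2), when $\|z_e\|\le r$ the subgradients of $\psi_e(t,\cdot)$ vanish unless $r\ge\kappa\operatorname{sat}(\operatorname{dist}(t,Z_e))$. Their norm never exceeds $\operatorname{diam}(\mathcal C_e)$. For $r<\kappa$, the exceptional times form finitely many arcs of length at most $2r/\kappa$, and (6) gives (P2). For $r\ge\kappa$, the uniform bound suffices.

By pixel PE and Lemma 1(1), the maximum of $|(b'-b)^\top(H\xi)_e|$ over all links and their crossings is a norm of $\xi$. Call its value $a$. Choose a link $e$ and a crossing $\tau$ attaining it, labeled so that $(b'-b)^\top(H\xi)_e=a$. On an open arc of fixed length $\ell_0$ on one side of $\tau$, only $b$ is active. On that arc,
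$$\psi_e(t,(H\xi)_e)\ge(b'-b)^\top\big(p_e^*(t)+(H\xi)_e\big)\ge a-\Lambda|t-\tau|,$$
where $\Lambda$ bounds the derivatives of all score differences. Hence $\psi_e\ge a/2$ on an arc of length $\min\{\ell_0,a/(2\Lambda)\}$. All other contributions to the mean are nonnegative, so (6) and the equivalence of norms give (P3). ∎

### 4.2 The $n$-agent system

Let $X$ stack the vectors $(x_i,\dot x_i/\varepsilon,\eta_i)$ of all followers.

**Theorem 2.** *Let Assumptions 1–2 hold and let the desired formation be pixel PE. There are positive constants $\varepsilon_0,\lambda,Q_0,C$ and a nondecreasing function $\beta:[0,\infty)\to(0,\infty)$, depending only on the graph, the cameras and the desired formation, such that the following hold for (2)–(4).*

1. *With continuous reading and $0<\varepsilon\le\varepsilon_0$, every solution satisfies*
$$\|X(t)\|\le\beta(\|X(t_0)\|)\,\|X(t_0)\|\,e^{-\lambda\varepsilon(t-t_0)},\qquad t\ge t_0 .\tag{7}$$
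2. *With frames, $Q\ge Q_0$ and $0<\varepsilon\le\varepsilon_0/P$, every solution satisfies*
$$\limsup_{t\to\infty}\|X(t)\|\le C/Q .$$

*Proof.* By Lemma 2, Theorem 4 of the appendix applies to each block. Let $h_0$ and $\lambda$ be the smallest of the resulting constants $h_0$ and $\lambda_0$, and set $\varepsilon_0:=h_0/T$. Then $h\le h_0$ in both cases.

We argue by induction over the ordered blocks. The first block has $w=0$. For each later block, $\|w\|+\|w'\|$ is at most a constant times the norm of the state of the earlier blocks.

For item 1, let $r=\|X(t_0)\|$. The induction hypothesis gives $\|w\|+\|w'\|\le\beta_1(r)re^{-\lambda s}$ for a nondecreasing $\beta_1\ge1$. Theorem 4(b), applied with $\beta_1(r)r$ in place of $r$, gives a bound of the form (7) for the current block, with the same $\lambda$.

For item 2, the induction hypothesis gives $\gamma+\limsup(\|w\|+\|w'\|)\le C_1/Q$ for a constant $C_1$. For large $Q$ this is at most the constant $\delta_*$ of the current block, and Theorem 4(a) completes the step. ∎

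**Remark 1.** If $\eta(t_0)=0$, the correction $u_i-\ddot p_i^*$ is bounded by a constant times $\varepsilon^2$, whatever the initial error. The constants $\varepsilon_0$ and $\lambda$ are set by the worst individual block, so they do not deteriorate with the depth of the cascade, although $\beta$ may.

### 4.3 Necessity

**Theorem 3.** *Let Assumptions 1–2 hold and consider any admissible controller.*

1. *Suppose that the formation is not pixel PE. For every undisturbed solution with $x(t)\to0$, there is an arbitrarily small transient disturbance under which a solution from the same initial state fails to converge to zero.*
2. *There is $c>0$, depending only on the graph, the cameras and the desired formation, with the following property. Suppose that frames are used, and that every frame time is at distance at least $\sigma T/Q$ from every crossing, where $0<\sigma\le1$. Then, from any initial state, some solution with an arbitrarily small transient disturbance has $\limsup\|x(t)\|\ge c\sigma/Q$.*

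*Proof.* Let $\kappa$ be the smallest of the constants of Lemma 1 over all edges. Below, $\chi(t)\in[0,1]$ is a smooth step that equals $0$ up to a time $t_1$ and eventually equals $1$. Making the step slow makes $\ddot\chi$ arbitrarily small.

For item 1, let $\xi\ne0$ satisfy (1) for a block $\mathcal K$, scaled so that $\|\xi\|<\kappa/4$. Choose $t_1$ so that $\|x(t)\|<\kappa/4$ for $t\ge t_1$. Consider the errors $x+\chi\xi$ on the set of agents reachable from $\mathcal K$.

On edges starting in $\mathcal K$, the original readings remain valid by Lemma 1(3). An edge starting at any other reachable agent has both ends outside $\mathcal K$, so it is unaffected. All these agents therefore apply their original inputs. Hence $x+\chi\xi$ solves their closed loop with $f=\ddot\chi\,\xi$. This solution extends to the whole network, and its error on $\mathcal K$ tends to $\xi\neq0$.

For item 2, set $r:=\kappa\operatorname{sat}(T)\sigma/(6Q)$. By Lemma 1(2), every error of norm less than $3r$ gives the nominal readings at every frame. If an undisturbed solution has $\limsup\|x\|\ge r$, we are done. Otherwise choose $t_1$ after which $\|x\|<r$, and choose $\xi$ with $\xi_1=0$ and $\|\xi\|=2r$. Then $x+\chi\xi$ produces the same readings as $x$. It is a solution with $f=\ddot\chi\,\xi$, and its norm eventually exceeds $r$. ∎

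If there are $N$ crossing times per period, the hypothesis of item 2 holds for all but a fraction at most $2\sigma N$ of the starting phases $t_0$. In this sense the order $1/Q$ in Theorem 2 is optimal.

**Corollary 2.** *Under Assumptions 1–2 and with continuous reading, Problem 1 is solvable if and only if the desired formation is pixel PE. In that case (4) solves it for all sufficiently small $\varepsilon$.*

*Proof.* Necessity is Theorem 3(1). For sufficiency, apply Theorem 2(1) from a time after the disturbance has ended. ∎

## 5 Examples

**A rotating pyramid with two-bit cameras.** Tang et al. (2021, Section 5) consider four agents with $\mathcal N_i=\{i-1\}$, rotating uniformly about the vertical axis. Each desired edge vector has the form $(\varrho\cos\phi,\varrho\sin\phi,\zeta)$, with $\phi$ changing at a constant nonzero rate. The first two edges have $(\varrho,\zeta)=(1,0)$, and the third has $(\varrho,\zeta)=((\sqrt3-1)/\sqrt2,-1)$. Give every follower the camera
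$$\mathcal C=\{(\pm1,0,\tfrac15),\ (0,\pm1,-\tfrac15)\}.$$

The best score of the first pair minus the best score of the second is
$$\varrho(|\cos\phi|-|\sin\phi|)+2\zeta/5 .$$
Since $\varrho>2|\zeta|/5$ on all three edges, this expression has one simple zero in each open quadrant. A tie within a pair occurs only when the other pair wins. So each edge is regular and visits all four vectors, which are affinely independent.

By Theorem 2, with continuous reading and small gain, the pyramid is reached from every initial state, without velocity measurements or communication.

**Low frame rates.** In the same example take $P=Q+1$. Each follower then receives fewer than two bits per revolution. The final error is still $O(1/Q)$, because successive frames scan the period as a vernier does. Any accuracy is thus attainable at this data rate, at the price of a gain of order $1/Q$.

**Grid cameras.** For a grid in $\mathbb R^3$, $\mathcal S_{ij}$ is spanned by the normals of the planes crossed. Take normals $(1,0,-a_k)$ for the column boundaries and $(0,1,-b_k)$ for the row boundaries. A regular curve that crosses two different column boundaries and one row boundary has $\mathcal S_{ij}=\mathbb R^3$.

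A bearing that circles a single pixel corner, crossing no other boundary, is PE in the classical sense but has $\dim\mathcal S_{ij}=2$. If it is a follower's only bearing, Problem 1 has no solution.

## 6 Conclusion

For periodic formations that cross the pixel boundaries transversally, the set of visited pixels decides whether continuously read cameras permit exact formation control. When they do, a bounded velocity-free law converges from every initial state at an exponential rate. At commensurate frame rates, the attainable accuracy is set by the number of distinct phases sampled.

The analysis relies on periodicity, which the exact-bearing result of Tang et al. (2021) does not need, and on a small gain. Aperiodic motion, clock and calibration errors, limited fields of view and collision avoidance are not treated.

## References

Altshuller, D. (2013), *Frequency Domain Criteria for Absolute Stability: A Delay-integral-quadratic Constraints Approach*, Springer.

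Bouazza, T., Tang, Z., Berkane, S. & Hamel, T. (2026), 'Leader-follower formation control with prescribed convergence rates under bearing persistence of excitation', arXiv:2609.19106.

Brockett, R. W. & Liberzon, D. (2000), 'Quantized feedback stabilization of linear systems', *IEEE Trans. Automat. Control* 45.

De Persis, C. & Jayawardhana, B. (2012), 'Coordination of passive systems under quantized measurements', *SIAM J. Control Optim.* 50.

Filippov, A. F. (1988), *Differential Equations with Discontinuous Righthand Sides*, Kluwer.

Heemels, W. P. M. H. et al. (1999), 'Asynchronous measurement and control: a case study on motor synchronization', *Control Eng. Practice* 7.

Jafarian, M. & De Persis, C. (2015), 'Formation control using binary information', *Automatica* 53.

Oh, K.-K., Park, M.-C. & Ahn, H.-S. (2015), 'A survey of multi-agent formation control', *Automatica* 53.

Song, Z., Liu, L. & Feng, G. (2026), 'Bearing-only formation tracking control for Euler-Lagrange multi-agent systems without inter-agent communication', arXiv:2609.29049.

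Sun, Z. et al. (2018), 'Quantization effects and convergence properties of rigid formation control systems with quantized distance measurements', arXiv:1808.04161.

Tang, Z., Cunha, R., Hamel, T. & Silvestre, C. (2021), 'Formation control of a leader-follower structure in three dimensional space using bearing measurements', *Automatica* 128, 109567.

Tang, Z., Cunha, R., Hamel, T. & Silvestre, C. (2022), 'Relaxed bearing rigidity and bearing formation control under persistence of excitation', *Automatica* 141, 110289.

Trinh, M. H., Zhao, S., Sun, Z., Zelazo, D., Anderson, B. D. O. & Ahn, H.-S. (2019), 'Bearing-based formation control of a group of agents with leader-first follower structure', *IEEE Trans. Automat. Control* 64.

Wang, L. Y., Zhang, J.-F. & Yin, G. G. (2003), 'System identification using binary sensors', *IEEE Trans. Automat. Control* 48.

Whiteley, W. (1988), 'The union of matroids and the rigidity of frameworks', *SIAM J. Discrete Math.* 1.

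Zames, G. & Shneydor, N. A. (1976), 'Dither in nonlinear systems', *IEEE Trans. Automat. Control* 21.

Zhao, S., Li, Z. & Ding, Z. (2019), 'Bearing-only formation tracking control of multiagent systems', *IEEE Trans. Automat. Control* 64.

Zhao, S., Lin, F., Peng, K., Chen, B. M. & Lee, T. H. (2014), 'Finite-time stabilisation of cyclic formations using bearing-only measurements', *Int. J. Control* 87.

Zhao, S. & Zelazo, D. (2016), 'Bearing rigidity and almost global bearing-only formation stabilization', *IEEE Trans. Automat. Control* 61.

## Appendix A. Technical lemmas and theorem

Consider any solution of (5) on $s\ge0$, where $w$ is $C^1$ and (P1)–(P3) hold. Write $X=(x,x',\eta)$. The positive constants $c$ and $C$ may change from line to line, and depend only on $H,c_0,C_0$. We assume $h\le h_0$, where $h_0\le1/36$ is sufficiently small in terms of the same data.

Call the intervals $[jh,(j+1)h]$ *cells*. Let $L:=h\lceil1/h\rceil\in[1,2]$, so that each window $I_k:=[kL,(k+1)L]$ is a union of cells. Define
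$$\rho_k:=\sup_{I_k}\|X\|,\qquad D_k:=\Big(\int_{I_k}\|\eta\|^2\Big)^{1/2},$$
$$\delta_k:=\gamma+\sup_{I_k}(\|w\|+\|w'\|),\qquad N_k:=D_k+\delta_k .$$
Since $\vartheta(s)$ lies in the same cell as $s$, (P2) gives, for every cell $J\subset I_k$,
$$\int_J\|Y\|\le Ch\big(\operatorname{sat}(\sup\nolimits_J\|x\|)+\delta_k\big).\tag{A.1}$$

**Lemma 3.** $\rho_k\le C(\|X(kL)\|+\delta_k)$.

*Proof.* Let $\rho$ be the supremum of $\|X\|$ on a cell of $I_k$ with left endpoint $s$. From $\|X'\|\le C(\|X\|+\|Y\|)$ and (A.1) we get $\rho\le\|X(s)\|+Ch(\rho+\delta_k)$. For small $h$ this implies
$$\rho+\delta_k\le(1+2Ch)(\|X(s)\|+\delta_k).$$
Iterate over the at most $2/h$ cells of $I_k$. ∎

The next lemma shows that the compensator state detects errors of every size.

**Lemma 4.** $\operatorname{sat}(\rho_k)+\sup_{I_k}\|\eta\|\le CN_k$. *Consequently, on every cell $J\subset I_k$,*
$$\int_J(\|Y\|+\|x''\|)\le ChN_k .\tag{A.2}$$

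*Proof.* By periodicity we may take $I_k=[0,L]$ and drop the index $k$.

*Step 1: the error is nearly affine.* The variable $a:=x'-2\eta$ satisfies $a'=\eta$. Put
$$\ell(s):=x(0)+s\,a(0),\qquad R:=\|x(0)\|+\|a(0)\| .$$
Integrating $a'=\eta$ and $x'=a+2\eta$ gives
$$\|a-a(0)\|+\|x-\ell\|\le CD\quad\text{on }[0,L].\tag{A.3}$$

*Step 2: an upper bound.* Let $\chi(s):=s(L-s)\in[0,1]$. Since $y=\eta'+\eta$, integration by parts gives
$$-\int_0^L\chi\,\ell^\top y=\int_0^L\eta^\top\big((\chi\ell)'-\chi\ell\big)\le CRD .$$

Freeze $\ell$ on each cell by setting $\hat\ell(s):=\ell(h\lfloor s/h\rfloor)$. By (A.3), both $\|z-H\ell\|$ and $\|z-H\hat\ell\|$ are at most $E:=C(N+hR)$. Both $\|z\|$ and $\|H\hat\ell\|$ are at most $r:=C(R+N)$.

Convexity and $\Psi(s,0)=0$ imply $Y^\top z\ge\Psi(s,z)$. Also, $\Psi(s,\cdot)$ is Lipschitz with constant $G(s,r)$ on the ball of radius $r$. Therefore
$$-\ell^\top y=Y^\top H\ell\ge\Psi(s,z)-G(s,r)E\ge\Psi(s,H\hat\ell)-2G(s,r)E .$$
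Multiply by $\chi$, integrate and use (P2):
$$\int_0^L\chi\,\Psi(s,H\hat\ell)\,ds\le CRN+C(N+hR)(\operatorname{sat}(R)+N).\tag{A.4}$$

*Step 3: a lower bound.* We have $a(0)=3(\ell(\frac23)-\ell(\frac13))$ and $x(0)=2\ell(\frac13)-\ell(\frac23)$. Hence $\|\ell(s_*)\|\ge R/9$ for some $s_*\in\{\frac13,\frac23\}$.

On the interval $|s-s_*|\le1/18$ we then have $R/18\le\|\ell\|\le R$ and $\chi\ge(5/18)^2$. This interval contains whole cells of total length at least $1/18$. Apply (P3) on these cells and use $\Psi\ge0$ elsewhere:
$$\int_0^L\chi\,\Psi(s,H\hat\ell)\,ds\ge cR\operatorname{sat}(R)-CRN .\tag{A.5}$$

*Step 4: conclusion.* If $R>N$, then (A.4) and (A.5) give
$$cR\operatorname{sat}(R)\le CRN+ChR\operatorname{sat}(R).$$
For small $h$ this yields $\operatorname{sat}(R)\le CN$. The same bound is trivial if $R\le N$.

Now (A.1) and (A.3) give $\int_0^L\|y\|\le CN$. Hence
$$\sup\|\eta\|\le\min\|\eta\|+\int_0^L(\|y\|+\|\eta\|)\le CN .$$
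Together with (A.3), this gives $\rho\le C(R+N)$, and so $\operatorname{sat}(\rho)\le CN$. Finally, (A.2) follows from (A.1) and $x''=2y-\eta$. ∎

**Lemma 5.** *There are numbers $V_k\ge0$ and a constant $\alpha\in(0,\frac12]$, the latter depending only on $H,c_0,C_0$, such that for all $k\ge0$*
$$V_k\le C(\rho_k+\delta_k)^2,\qquad \operatorname{sat}(\rho_k)\le C\big(\sqrt{V_k}+\delta_k\big),\tag{A.6}$$
$$V_{k+1}\le V_k-\alpha\operatorname{sat}(V_k)+C(\delta_k^2+\delta_{k+1}^2).\tag{A.7}$$

*Proof.* For $s\ge h$ define
$$W(s):=\tfrac12\|x'-\eta\|^2+\tfrac12\|\eta\|^2+\frac1h\int_{s-h}^s\Psi(\tau,z(\tau))\,d\tau,$$
and set $V_k:=W((k+1)L)+\frac14D_k^2$. The first bound in (A.6) follows from $\Psi\le Y^\top z$ and (A.1). The second follows from Lemma 4 and $D_k\le2\sqrt{V_k}$.

Since $(x'-\eta)'=y$, the first two terms of $W$ have derivative
$$y^\top x'-\|\eta\|^2=-Y^\top Hx'-\|\eta\|^2 .$$
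By periodicity and convexity, the derivative of the last term is, almost everywhere,
$$\frac{\Psi(s,z(s))-\Psi(s,z(s-h))}{h}\le Y(s)^\top\frac{z(s)-z(s-h)}{h}.$$
The quotient on the right is the mean of $Hx'+w'$ over $[\vartheta(s)-h,\vartheta(s)]\subset[s-2h,s]$. Thus the velocity itself cancels, however large it is, and only its variation remains:
$$W'(s)\le-\|\eta(s)\|^2+C\|Y(s)\|\Big(\int_{s-2h}^s\|x''\|+\sup_{[s-2h,s]}\|w'\|\Big),\qquad s\ge 2h.$$

For $s\in I_{k+1}$, the interval $[s-2h,s]$ is covered by three cells of $I_k\cup I_{k+1}$. Integrate over $I_{k+1}$ and use (A.2). Young's inequality then gives, for small $h$,
$$\begin{aligned}W((k+2)L)-W((k+1)L)&\le-D_{k+1}^2+CN_{k+1}\big(hN_k+hN_{k+1}+\delta_k+\delta_{k+1}\big)\\&\le-D_{k+1}^2+\tfrac18(D_k^2+D_{k+1}^2)+C(\delta_k^2+\delta_{k+1}^2).\end{aligned}$$
It follows that
$$V_{k+1}-V_k\le-\tfrac18D_k^2+C(\delta_k^2+\delta_{k+1}^2).$$
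By (A.6) and Lemma 4,
$$\operatorname{sat}(V_k)\le C(\operatorname{sat}(\rho_k)^2+\delta_k^2)\le C(D_k^2+\delta_k^2).$$
The last two inequalities give (A.7). ∎

**Theorem 4.** *There are positive constants $h_0,\lambda_0,\delta_*,C$, depending only on $H,c_0,C_0$, such that for $h\le h_0$ every solution of (5) under (P1)–(P3) has the following properties.*

*(a) If $\bar\delta:=\gamma+\limsup_{s\to\infty}(\|w\|+\|w'\|)\le\delta_*$, then $\limsup_{s\to\infty}\|X\|\le C\bar\delta$.*

*(b) Let $\gamma=0$ and $0<\lambda\le\lambda_0$. If $\|X(0)\|\le r$ and $\|w(s)\|+\|w'(s)\|\le re^{-\lambda s}$ for all $s\ge0$, then*
$$\|X(s)\|\le\beta(r)\,r\,e^{-\lambda s},$$
*where $\beta$ is nondecreasing and depends only on $\lambda,H,c_0,C_0$.*

*Proof.* Let $\omega_k$ denote the last term of (A.7), and suppose that $\omega_k\le\alpha/2$ for $k\ge k_0$. From $k_0$ on, $V_k$ decreases by at least $\alpha/2$ per step while it exceeds 1. Once it is at most 1, it stays so, and
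$$V_{k+1}\le(1-\alpha)V_k+\omega_k .\tag{A.8}$$

(a) For small $\delta_*$ such a $k_0$ exists, and (A.8) gives $\limsup V_k\le C\bar\delta^2$. By (A.6), $\limsup\operatorname{sat}(\rho_k)\le C\bar\delta$. For small $\delta_*$ this bound is less than 1, so it also bounds $\limsup\rho_k$.

(b) Here $\delta_k\le re^{-\lambda kL}$. Lemma 3 and (A.6) give $V_0\le Cr^2$. Summing (A.7) gives $V_k\le C_\lambda r^2$ for all $k$, where $C_\lambda$ may also depend on $\lambda$. Hence (A.8) holds for $k\ge k_1(r)$, with $k_1$ nondecreasing and independent of $h$.

Choose $\lambda_0$ so that $1-\alpha\le e^{-8\lambda_0}$, and put $U_k:=V_ke^{2\lambda kL}$. Since $L\le2$,
$$U_k\le C_\lambda r^2e^{4\lambda k_1}\quad(k\le k_1),\qquad U_{k+1}\le e^{-4\lambda_0}U_k+Cr^2\quad(k\ge k_1).$$
So $U_k$ is bounded by $r^2$ times a nondecreasing function of $r$. By (A.6),
$$\operatorname{sat}(\rho_k)\le\beta_1(r)\,r\,e^{-\lambda kL}$$
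with $\beta_1$ nondecreasing.

The right side is less than 1 for $k\ge k_2(r)$, with $k_2$ nondecreasing, and it then bounds $\rho_k$ itself. For $k<k_2(r)$, iterating Lemma 3 gives $\rho_k\le C^{k+1}r$. These two bounds prove (b). ∎
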